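# A Short Proof of Convergence for Sampled State Similarity Metrics in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics measure how differently two states of a Markov decision process behave. Ferns, Castro, Precup and Panangaden (2006) proposed computing them from sampled transitions. They proved that the sampled metric is well defined, can be computed by iteration at a geometric rate, and converges almost surely to the exact metric. In this paper, we derive all three statements from one inequality, which is proved by writing down one coupling. The argument uses no triangle inequality for the Kantorovich metric, no gluing of couplings, no duality and no total variation distance. Its only outside ingredients are Banach's fixed point theorem and the strong law of large numbers. We compare it with the earlier proofs.

## 1 Introduction

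A large Markov decision process (MDP) is often solved by first merging states that behave alike. Bisimulation (Larsen & Skou, 1991; Givan et al., 2003) identifies states that can be merged without loss, but an arbitrarily small change in the model can destroy it. The bisimulation metrics of Ferns et al. (2004; 2005) replace this relation by a distance, defined as the fixed point of an operator built from the Kantorovich metric.

Each application of that operator solves a transportation problem for every action and every pair of states. To lower the cost, Ferns et al. (2006) replaced each transition distribution by the empirical distribution of a sample. Their main result, Theorem 5.2 of that paper, justifies this replacement. Its proof has two parts. A contraction theorem imported from earlier work handles changes in the cost function. The metric theory of the Kantorovich distance handles changes in the distributions. Later work gave further bounds on the error caused by estimated transitions (Ferns et al., 2011; Kemertas & Aumentado-Armstrong, 2021; Tao et al., 2025).

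In this paper, we replace both parts by a single computation. Sampling never produces a transition of probability zero, so on a finite state space the empirical probabilities converge in *relative* error. An optimal coupling for the true model can therefore be reused in the sampled model, and conversely, after multiplying it by one number close to 1. A difference of two product distributions supplies the missing mass.

Section 2 fixes notation and states the two classical results that we use. Section 3 describes the exact and sampled metrics and the coupling that links them. Section 4 compares the argument with earlier ones, and Section 5 concludes. The complete proof is Appendix A. Appendix B, which that proof does not use, verifies the known fact that the fixed points are bisimulation metrics.

## 2 Background

### 2.1 Markov Decision Processes

A finite MDP consists of a finite set $S$ of states, a finite set $A$ of actions, real rewards $r_s^a$, and a *transition function* $P$, which assigns a distribution $P_s^a$ on $S$ to each state $s$ and action $a$. Inequalities between distributions, or between transition functions, are read entry by entry.

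**Definition 2.1.** Consider the equivalence relations on $S$ such that, under every action, related states have equal rewards and give equal probability to each equivalence class. The largest of them is called *bisimulation* and is written $\sim$.

### 2.2 Couplings

For real functions $\mu,h$ on $S\times S$, write
$$\langle\mu,h\rangle=\sum_{x,y}\mu(x,y)h(x,y),\qquad \|h\|=\max_{x,y}|h(x,y)|.$$
A *coupling* of two distributions $P,Q$ on $S$ is a nonnegative function on $S\times S$ whose marginals (row and column sums) are $P$ and $Q$. One example is the product $(P\otimes Q)(x,y)=P(x)Q(y)$. The Kantorovich functional is
$$T_K(h)(P,Q)=\min\{\langle\lambda,h\rangle:\lambda\text{ is a coupling of }P,Q\}.$$
The minimum is attained because the couplings form a nonempty compact set. The cost $h$ need not be a metric, or even nonnegative.

### 2.3 Two Classical Results

*Banach's fixed point theorem.* Let $\mathcal V$ be a nonempty closed subset of a finite-dimensional normed space, and let $c\in(0,1)$. Suppose that $F:\mathcal V\to\mathcal V$ satisfies $\|F(h)-F(g)\|\le c\|h-g\|$ for all $g,h$. Then $F$ has a unique fixed point $d$, and $\|d-F^n(h_0)\|\le\frac{c^n}{1-c}\|F(h_0)-h_0\|$ for all $h_0\in\mathcal V$ and $n\ge0$.

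*Strong law of large numbers (SLLN).* In independent repetitions of an experiment, the relative frequency of an event converges almost surely to its probability.

## 3 State Similarity Metrics

### 3.1 Fixed Point

Fix $c\in(0,1)$ and put
$$R=\max_{s,s',a}|r_s^a-r_{s'}^a|,\qquad B=\frac{R}{1-c},\qquad \mathcal V=\{h:S\times S\to\mathbb R\ :\ \|h\|\le B\}.$$
For any transition function $M$, define
$$F_M(h)(s,s')=\max_{a\in A}\Big(|r_s^a-r_{s'}^a|+c\,T_K(h)(M_s^a,M_{s'}^a)\Big).$$
This operator maps $\mathcal V$ into itself, because $|T_K(h)|\le\|h\|$ and $R+cB=B$. The exact metric $d^c_{fix}$ is the fixed point of $F^c=F_P$. Its existence and uniqueness are proved in Appendix A along with the rest.

### 3.2 Fixed Point with Sampling

For each $s$ and $a$, draw a sequence of independent samples from $P_s^a$. Let $\hat P_i$ be the transition function that assigns to $(s,a)$ the empirical distribution of the first $i$ samples, and put $F_i^c=F_{\hat P_i}$. The sampled metric $d_i^c$ is the fixed point of $F_i^c$. The theorem of Ferns et al. (2006), restated below as Theorem A.2, says that this fixed point exists and is unique, that iteration finds it at a geometric rate, and that it tends to $d_{fix}^c$ almost surely.

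To compare the two metrics, one has to turn a coupling $\lambda$ of two distributions $P,Q$ into a nearby coupling of two others, $P',Q'$. When $P'\ge tP$ and $Q'\ge tQ$ for some $t\in[0,1]$, we take
$$\lambda'=P'\otimes Q'+t^2(\lambda-P\otimes Q).\tag{1}$$
The term in parentheses has zero marginals, so $\lambda'$ has marginals $P',Q'$. Also $\lambda'\ge t^2\lambda$, so the two couplings share at least $t^2$ of their mass. The resulting estimate gives contraction at $t=1$ and convergence as $t\to1$.

The ideas behind (1) have precedents. Describing a coupling as a product plus a term with zero marginals is classical (see, e.g., Rüschendorf, 1985). The closest construction we know is the rounding procedure of Altschuler et al. (2017, Algorithm 2). It shrinks each row of a transport plan, then each column, and then adds a normalized product of the deficits. Under control of the relative error, one scalar does the work of those rescalings and no normalization is needed. One can also view (1) as an explicit form of the usual proof that a bounded convex function is continuous on the relative interior of its domain. The contribution here is the reduction of the whole theorem to (1). Continuity of transport costs is itself well known.

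## 4 Comparison with Earlier Proofs

Table 1 lists what several routes to the theorem need in order to control a change of distributions. All of them also use a fixed point theorem and convergence of empirical frequencies. The earlier routes treat the fixed point iteration by a separate argument, whereas here it is the case $t=1$.

| Route | Ingredients |
|---|---|
| Ferns et al. (2006), Lemma 5.1 and Theorem 5.2 | The fixed point is a pseudometric; $T_K$ satisfies the triangle inequality; $T_K$ is monotone in the cost; $T_K$ of the discrete metric is total variation |
| Ferns et al. (2005), Proposition 4.3 | The fixed point is a pseudometric; Kantorovich–Rubinstein duality; the dual form of total variation |
| Tao et al. (2025), Sections 3 and 4.2.2 | An auxiliary distance between states of different MDPs; a triangle inequality for it, by gluing and induction; a total variation bound |
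| General continuity of transport costs (Ghossoub & Saunders, 2020) | Two applications of the gluing lemma; compactness; Berge's maximum theorem |
| This paper | Formula (1) |

Table 1: Ingredients used to control a change of distributions

Dropping the metric structure also closes a small gap. Lemma 5.1 of Ferns et al. (2006) asserts that $T_K(h)(P_i,Q_i)\to T_K(h)(P,Q)$ almost surely for every $h\in\mathcal V$, where $P_i,Q_i$ are empirical distributions. Its proof bounds the error by $|T_K(h)(P,P_i)+T_K(h)(Q,Q_i)|$, which can fail when $h$ is not a pseudometric.

For example, on three states $x,y,z$, let $h(y,z)=h(z,y)=B>0$ and let $h$ vanish elsewhere. Take $P$ uniform on $\{x,y\}$ and $Q$ concentrated at $z$. The proposed bound is $0$, while the error is $B|P_i(y)-\tfrac12|$, which is positive for odd $i$. Their theorem is unaffected, since it needs only the pseudometric $h=d_{fix}^c$. Lemma A.1, applied in both directions with $g=h$, gives their lemma as stated, uniformly over $\mathcal V$.

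The total variation bounds of Ferns et al. (2005) and Tao et al. (2025) remain preferable for other purposes. They allow perturbations that change the support of a distribution, and they give better finite-sample estimates when some transitions are rare. The convergence theorem needs neither feature.

## 5 Conclusions and future work

We proved the convergence theorem for sampled bisimulation metrics, under its original hypotheses, from one explicit coupling. The proof uses only two properties of the estimated transition probabilities: they converge, and they vanish wherever the true probabilities do. It therefore applies unchanged to any estimator with these properties. On continuous state spaces, empirical distributions generally do not converge in relative error. It would be interesting to find an equally short argument in that setting.

## References

Altschuler, J., Weed, J., & Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*. arXiv:1705.09634.

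Ferns, N., Castro, P. S., Precup, D., & Panangaden, P. (2006). Methods for computing state similarity in Markov decision processes. *Proceedings of UAI*, 174–181. Posted on arXiv in 2012.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *Proceedings of UAI*, 162–169. arXiv:1207.4114.

Ferns, N., Panangaden, P., & Precup, D. (2005). Metrics for Markov decision processes with infinite state spaces. *Proceedings of UAI*. arXiv:1207.1386.

Ferns, N., Panangaden, P., & Precup, D. (2011). Bisimulation metrics for continuous Markov decision processes. *SIAM Journal on Computing*, 40, 1662–1714.

Ghossoub, M., & Saunders, D. (2020). On the continuity of the feasible set mapping in optimal transport. arXiv:2009.12838.

Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 163–223.

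Jonsson, B., & Larsen, K. G. (1991). Specification and refinement of probabilistic processes. *Proceedings of LICS*.

Kemertas, M., & Aumentado-Armstrong, T. (2021). Towards robust bisimulation metric learning. *Advances in Neural Information Processing Systems*. arXiv:2110.14096.

Larsen, K. G., & Skou, A. (1991). Bisimulation through probabilistic testing. *Information and Computation*, 94, 1–28.

Rüschendorf, L. (1985). Construction of multivariate distributions with given marginals. *Annals of the Institute of Statistical Mathematics*, 37, 225–233.

Tao, Z., Xu, W., & You, X. (2025). A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. *Advances in Neural Information Processing Systems*. arXiv:2509.18714.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

## Appendix A: Proofs

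**Lemma A.1.** *Let $t\in[0,1]$, and let $P,Q,P',Q'$ be distributions on $S$ with $P'\ge tP$ and $Q'\ge tQ$. Then for all $g,h\in\mathcal V$,*
$$T_K(h)(P',Q')-T_K(g)(P,Q)\le\|h-g\|+2B(1-t^2).$$

*Proof.* Let $\lambda$ attain $T_K(g)(P,Q)$. The function $\rho=P'\otimes Q'-t^2P\otimes Q$ is nonnegative and has total mass $1-t^2$. Since $\lambda$ and $P\otimes Q$ have the same marginals, $t^2\lambda+\rho$ is a coupling of $P',Q'$. So the left side is at most
$$\langle t^2\lambda+\rho,h\rangle-\langle\lambda,g\rangle=\langle\lambda,h-g\rangle+\langle\rho,h\rangle-(1-t^2)\langle\lambda,h\rangle.$$
The first term is at most $\|h-g\|$, and each of the other two has absolute value at most $B(1-t^2)$. □

**Theorem A.2** (Ferns et al., 2006, Theorem 5.2). *The operator $F^c$ has a unique fixed point $d_{fix}^c$ in $\mathcal V$. Moreover:*

1. *each $F_i^c$ has a unique fixed point $d_i^c$ in $\mathcal V$;*
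2. *for all $h_0\in\mathcal V$ and $n\ge0$,*
$$\|d_i^c-(F_i^c)^n(h_0)\|\le\frac{c^n}{1-c}\|F_i^c(h_0)-h_0\|;$$
3. *almost surely, $\|d_i^c-d_{fix}^c\|\to0$ as $i\to\infty$.*

*Proof.* Let $t\in[0,1]$, and let $M,N$ be transition functions with $M\ge tN$ and $N\ge tM$. Apply the lemma in both directions to $(M_s^a,M_{s'}^a)$ and $(N_s^a,N_{s'}^a)$. Since $|\max_a u_a-\max_a v_a|\le\max_a|u_a-v_a|$, we obtain, for all $g,h\in\mathcal V$,
$$\|F_M(h)-F_N(g)\|\le c\|h-g\|+2cB(1-t^2).\tag{2}$$

With $M=N$ and $t=1$, this says that every $F_M$ is a $c$-contraction of $\mathcal V$. Banach's theorem gives the assertion about $F^c$, together with parts 1 and 2.

There are finitely many transition probabilities, so by the SLLN $\hat P_i\to P$ almost surely. Almost surely, too, no transition of probability zero is ever sampled. Fix an outcome with both properties, and fix $t\in(0,1)$. Where $P$ vanishes so does $\hat P_i$, and elsewhere their ratio tends to 1. Hence $\hat P_i\ge tP$ and $P\ge t\hat P_i$ for all large $i$. For these $i$, inequality (2) at the two fixed points gives
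$$(1-c)\,\|d_i^c-d_{fix}^c\|\le 2cB(1-t^2).$$
Since $t$ can be taken arbitrarily close to 1, part 3 follows. □

## Appendix B: Metric Properties

The following result of Ferns et al. (2004; 2005) is neither part of Theorem A.2 nor used in its proof. We include it to justify calling $d_{fix}^c$ and $d_i^c$ bisimulation metrics. The proof is standard, using gluing (Villani, 2003) and the description of bisimulation by couplings (Jonsson & Larsen, 1991).

**Proposition B.1.** *For every transition function $M$, the fixed point $d$ of $F_M$ is a pseudometric, and $d(s,s')=0$ exactly when $s\sim s'$ in the MDP with transitions $M$.*

*Proof.* Let $\mathcal W$ be the set of pseudometrics in $\mathcal V$ that vanish on bisimilar pairs. It is closed and contains $0$, so $d=\lim_n F_M^n(0)$ lies in $\mathcal W$ provided that $F_M$ preserves $\mathcal W$. Let $h\in\mathcal W$. Clearly $F_M(h)$ is nonnegative and symmetric.

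Let $\lambda$ and $\mu$ be optimal couplings, for the cost $h$, of distributions $P,Q$ and $Q,U$ respectively. Consider the distribution $\lambda(x,y)\mu(y,z)/Q(y)$ on $S^3$, taken to be $0$ when $Q(y)=0$. Its pair marginals are $\lambda$, $\mu$ and a coupling of $P,U$. Averaging $h(x,z)\le h(x,y)+h(y,z)$ against it gives the triangle inequality for $T_K(h)$, and hence for $F_M(h)$.

Suppose that $s\sim s'$, and let $a\in A$. For each class $C$ with $M_s^a(C)>0$, put mass $M_s^a(x)M_{s'}^a(y)/M_s^a(C)$ on every $(x,y)\in C\times C$. This is a coupling of $M_s^a,M_{s'}^a$ of cost zero. The rewards also agree, so $F_M(h)(s,s')=0$. Thus $F_M(h)\in\mathcal W$, and so $d\in\mathcal W$.

It follows that $d(s,s')=0$ defines an equivalence relation $E$ containing $\sim$. For $(s,s')\in E$, the fixed point equation shows that, under each action, the rewards agree and some coupling of $M_s^a,M_{s'}^a$ is supported on $E$. These two distributions therefore agree on each class of $E$. By maximality of bisimulation, $E$ equals $\sim$. □
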